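\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{as}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Near-Tight Round Complexity of Slowest-First Pairing for Two-Tier Decentralized Learning with Independent Random Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized multi-agent learning, a slow agent can shorten a training iteration by handing part of its model to a faster neighbor. The ComDML scheduler forms such pairs one at a time, slowest agent first. We ask how many rounds of communication between neighbors are needed to do equally well. We consider $K$ agents in a two-tier network of maximum degree $\Delta$, in which every link joins a slow agent to a fast one. The slow agents are in uniformly random order, and their rankings of helpers are independent of that order. Agents initially know only their own links, and messages may have any size. In this setting the answer is $\min\{K^{1/3},\sqrt{\Delta}\}$, up to factors polylogarithmic in $K$. For the lower bound, we construct random networks on which every scheduler using a small constant fraction of this many rounds has, with probability close to one, a training time worse than ComDML's by any prescribed constant factor. For the upper bound, we show that $O(\min\{K^{1/3}\log^2K,\sqrt{\Delta}\log^3K\})$ rounds reproduce ComDML's pairing exactly, with high probability. The reason is that the effect of one agent on the others spreads diffusively, whatever the topology and the rankings. The two bounds also determine the distributed round complexity of random serial dictatorship up to polylogarithmic factors.
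\end{abstract}

\section{Introduction}

Agents that train a common model synchronously proceed at the pace of the slowest among them. Workload balancing reduces this delay by moving computation from stragglers to peers with spare capacity. When there is no server, the agents must also decide among themselves who helps whom. They must decide again whenever speeds or links change, and offloading cannot begin until they have done so.

Sajjadi Mohammadabadi, Yang, Yan, and Zhang proposed ComDML for this purpose \cite{comdml}. Its scheduler goes through the agents from slowest to fastest, and each unpaired agent takes the free neighbor that minimizes its training time. Every decision involves only neighbors, but the turn passes from one agent to the next. The number of steps is therefore linear in the number $K$ of agents. One might expect to remove almost all of this latency when priorities are random, since greedy matching in a random \emph{edge} order can be computed in $O(\log K)$ rounds \cite{bfs,fn}. One might also expect a different scheduler to reach a similar training time sooner.

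In this paper, we determine how far the latency can be reduced, up to polylogarithmic factors. We work with two-tier networks of maximum degree $\Delta$. The order of the slow agents is uniformly random and independent of their rankings of helpers. Agents learn about distant links only through messages, whose size is not limited.

Our lower bound rules out both expectations. For each small fixed $\epsilon$, we construct random networks with equal datasets and equal link speeds on which ComDML has training time at most $2$, with probability at least $1-\epsilon$. Every pairing scheduler limited to $c_\epsilon\min\{K^{1/3},\sqrt\Delta\}$ rounds has training time at least $1/(2\epsilon)$, again with probability at least $1-\epsilon$. The scheduler need not resemble ComDML.

Our upper bound shows that both exponents are correct. With high probability, every slow agent can find its ComDML partner by looking $O(\min\{K^{1/3}\log^2K,\sqrt\Delta\log^3K\})$ hops away. The usual method for random orders counts chains of possible dependencies and gives $O(\sqrt K)$ here. We follow the one chain of agents that is actually displaced when an agent is added. We prove that, like a random walk, it travels only about the square root of the number of steps available to it.

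\section{Background and Related Work}

\subsection{Workload Balancing in Split Learning}

Pairing slow and fast clients also appears in FedPairing \cite{fedpairing}. Tirana et al.\ \cite{tirana} and Ganian et al.\ \cite{ganian} study the hardness and approximability of assigning clients to helpers so as to minimize the makespan. These works concern the computation of an assignment from a known instance. We allow unlimited computation and count the hops that information must travel.

\subsection{Local Computation of Greedy Matchings}

Under our assumptions, slowest-first pairing is \emph{random serial dictatorship}. If all slow agents share one random ranking, it is the \textsc{Ranking} algorithm \cite{kvv} with random arrivals. Its outcome is a stable matching in which one side has common preferences.

General stable matching needs $\Omega(K)$ rounds \cite{floreen}. For common preferences with $S$ priority classes, Hirvonen and Ranjbaran \cite{hr} use $O(S\Delta_H+\log^*K)$ rounds, where $\Delta_H\le\Delta^2$ bounds the number of competitors of an agent in its class. Their variants with random tie-breaking are also linear in $\Delta_H$. Their messages are short, unlike ours. Hassidim, Mansour, and Vardi \cite{hmv} compute random serial dictatorship locally in polylogarithmic time when the lists are random and of constant length. Their analysis follows the dependency-counting method of Nguyen and Onak \cite{no}. For a uniformly random order and arbitrary lists, we know of no earlier polynomial lower bound on rounds with unlimited messages. Nor do we know an earlier upper bound with square-root dependence on the degree.

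\subsection{Diffusive Influence and Ordered Matching}

The closest precedent for our upper bound is due to Okechukwu \cite{okechukwu}, who shows that influence spreads diffusively in graphical two-choice allocation and deduces a square-root load gap on the cycle. Requests in that model are independent draws. In ours each agent acts exactly once, so the displaced agents are missing from the future and thereby affect it. We control this feedback with negative dependence \cite{branden,bbl} and with the entropic independence of Anari et al.\ \cite{anari}. Bounding displacement by entropy production goes back to Nash \cite{nash}.

On our hard networks, ComDML is a first-come-first-served matching of two random sequences. Such matchings have product-form stationary laws \cite{aw,abmw}. We use a law of this kind as a tool and verify it directly.

\section{Workload Balancing with Local Communication}

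\subsection{Training Time}

The $K\ge2$ agents are the vertices of a graph whose edges are links. We write $\dist$ for hop distance and $\Delta\ge1$ for an upper bound on the degrees. Logarithms are natural unless a base is shown.

Agent $i$ has speed $p_i$ and $\tilde N_i$ batches, so alone it needs time $\tau_i=\tilde N_i/p_i$. A split $m$ of the model has relative costs $T_s^m$ and $T_f^m$ on its two sides and sends $\nu^m$ data per batch. As in \cite{comdml}, if $i$ offloads to $j$ over a link of speed $c_{ij}$, the pair needs time
\begin{equation}\label{eq:pair}
\tau_{ij}=\min_m\max\Big\{\frac{\tilde N_iT_s^m}{p_i},\
\tau_j+\frac{\tilde N_i\nu^m}{c_{ij}}+\frac{\tilde N_iT_f^m}{p_j}\Big\}.
\end{equation}
The \emph{training time} of an iteration is the largest time of a pair or of an unpaired agent. The integer program in \cite{comdml} also lets one helper serve several agents, whose communication and computation terms are then added. We call this \emph{sharing}.

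\subsection{Slowest-First Pairing}

Agent $i$ ranks its neighbors by increasing $\tau_{ij}$, with ties broken to give a strict ranking $\succ_i$. ComDML processes the agents by decreasing $\tau_i$. An unpaired agent takes its best unpaired neighbor, if it has one.

A network is \emph{two-tier} if its agents are divided into slow and fast ones, every link joins the two classes, and each slow agent has a larger $\tau_i$ than each fast agent. Only slow agents then make choices. Indeed, if a fast agent is unpaired at its turn, it was available to all its neighbors at theirs, so they are all paired.

\subsection{Schedulers with Few Rounds}

We use the standard LOCAL model. An agent initially knows $K$, $\Delta$, its own links, and the identifiers, tiers, and parameters of itself and its neighbors. In each round it sends arbitrary messages to its neighbors. Shared randomness is allowed.

After $r$ rounds, each slow agent names one neighbor or none. Without sharing, a helper that is named several times serves one agent, and the others train alone. A scheduler \emph{covers} the slow agents if each names a helper and no two name the same one.

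\section{Decentralized Pairing in Few Rounds}

\subsection{Agent Pairing}

In Algorithm~\ref{alg:local}, each slow agent runs ComDML in private as though distant slow agents did not exist. The question is how large $r$ must be for all these private runs to give the true partners.

\begin{algorithm}[t]
\caption{Local slowest-first pairing, at slow agent $i$}\label{alg:local}
\begin{algorithmic}[1]
\State In $r$ rounds of flooding, collect $(\tau_a,\succ_a)$ from every slow agent $a$ with $\dist(i,a)\le r$
\State Mark all helpers in these rankings as free
\For{each collected $a$, by decreasing $\tau_a$}
\State Assign to $a$ its best free helper, if any
\State Mark that helper as taken
\EndFor
\State \textbf{Return} the helper assigned to $i$, if any
\end{algorithmic}
\end{algorithm}

\subsection{Round Complexity Analysis}

We use the following assumptions.

\begin{as}[Two tiers]\label{as:tier}
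The network is two-tier.
\end{as}

\begin{as}[Random priorities]\label{as:order}
Given the network, the order of the slow agents by $\tau_i$ is uniformly random.
\end{as}

\begin{as}[Independent rankings]\label{as:rank}
Given the network, the family of rankings $(\succ_i)$ of the slow agents is independent of their order.
\end{as}

For example, let the slow agents have equal dataset sizes and i.i.d.\ continuously distributed speeds, independent of everything else. Then Assumption~\ref{as:order} holds, and Assumption~\ref{as:rank} holds in either of two cases. In the first, link speeds are equal, the fast agents have equal dataset sizes, and ties favor the faster helper. Any number of splits is allowed, and helpers are ranked by speed. In the second, there is one split and ties are broken by the second term of \eqref{eq:pair}, and then by identifier. Link speeds and the datasets of the fast agents are then arbitrary.

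\begin{thm}[Lower bound]\label{thm:lower}
For every $\epsilon\in(0,1/10]$ there is $c_\epsilon>0$ such that, for all sufficiently large $K$ and $\Delta$, some distribution over instances with $K$ agents and degrees at most $\Delta$ satisfies Assumptions~\ref{as:tier}--\ref{as:rank} and has the following properties.
\begin{itemize}
\item With probability at least $1-\epsilon$, ComDML covers the slow agents and has training time at most $2$.
\item Every scheduler with at most $c_\epsilon\min\{K^{1/3},\sqrt\Delta\}$ rounds fails to cover them with probability at least $1-\epsilon$. Its training time is then at least $1/(2\epsilon)$ without sharing, and at least $3-5\epsilon$ with sharing.
\end{itemize}
This holds even if all agents are told all speeds in advance.
\end{thm}

\begin{thm}[Upper bound]\label{thm:upper}
There is an absolute constant $C$ such that, with probability at least $1-1/K$, Algorithm~\ref{alg:local} gives every slow agent the same outcome as ComDML in each of the following cases.
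\begin{itemize}
\item[(a)] Assumptions~\ref{as:tier}--\ref{as:rank} hold and
\[
r\ge C\min\{K^{1/3}\log^2K,\ \sqrt\Delta\log^3K\}.
\]
\item[(b)] Assumptions~\ref{as:tier} and~\ref{as:order} hold and $r\ge2\lceil3\sqrt K\rceil$.
\end{itemize}
\end{thm}

Both proofs are in the Appendix. Part (b) is the standard dependency count and is included for comparison. Theorem~\ref{thm:lower} and part (a) together show that, in the worst case under Assumptions~\ref{as:tier}--\ref{as:rank}, approaching ComDML's training time by pairing costs essentially as many rounds as computing its pairing exactly.

A scheduler that outputs ComDML's pairing with probability greater than $2\epsilon$ covers the slow agents of Theorem~\ref{thm:lower} with probability greater than $\epsilon$. Moreover, the proof of part (a) allows arbitrary rankings. Hence random serial dictatorship has LOCAL complexity $\min\{K^{1/3},\sqrt\Delta\}$ up to factors polylogarithmic in $K$. The same is true of \textsc{Ranking} with random arrivals, because the hard instances use a common random ranking.

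The exponent $1/3$ has an informal explanation. Arrange the agents in consecutive groups of size $\Delta$. An added agent displaces a second one, which displaces a third, and so on for about $\Delta$ steps. Since the displacement is diffusive, it crosses about $\sqrt\Delta$ groups. These groups contain $K=\Delta^{3/2}$ agents.

\section{Analysis on Random Rings}\label{sec:ring}

\subsection{Setup}

\noindent\textbf{Topology.} Let $L\ge4$ be even, and consider the positions $\mathbb Z_{2L}$ on a ring. Place $N$ slow agents at odd positions and $M\ge N$ fast agents at even positions, independently and uniformly. Two agents are linked if their positions are adjacent.

\noindent\textbf{Resources.} Speeds are independent of each other and of the positions. They are uniform on $[\epsilon,2\epsilon]$ for slow agents and on $[1,1+\epsilon]$ for fast agents. Every agent has $\tilde N_i=1$. There is one split, with $T_s=\epsilon$, $T_f=1-\epsilon$, and $\nu/c_{ij}=\epsilon$ on every link.

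\noindent\textbf{Training times.} The first term in \eqref{eq:pair} is at most $1$ and the second exceeds $1$. Therefore
\begin{equation}\label{eq:ringtime}
\tau_{ij}=(2-\epsilon)/p_j+\epsilon\le2,
\end{equation}
and every slow agent ranks its neighbors by speed. Assumptions~\ref{as:tier}--\ref{as:rank} hold. An unpaired fast agent needs time at most $1$, and an unpaired slow agent at least $1/(2\epsilon)\ge5$. A helper that serves two or more agents needs at least $(3-2\epsilon)/(1+\epsilon)\ge3-5\epsilon$.

\subsection{Results}

The two kinds of scheduler need different numbers of spare helpers.

\begin{prop}\label{prop:greedy}
There is an absolute constant $C_0$ such that, if $D\ge1$ is an integer and $M\ge N+2D$, then ComDML fails to cover the slow agents with probability at most $C_0L^3/D^2+8/D$.
\end{prop}

\begin{prop}\label{prop:local}
A scheduler with $r\le L/4-2$ rounds covers the slow agents with probability at most $2(M-N+1)/\sqrt N+e^{-N/8}$, even if it is told all speeds.
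\end{prop}

Thus $O(L^{3/2})$ spare helpers suffice for ComDML, however many agents there are. A scheduler that cannot see around the ring needs $\Omega(\sqrt N)$ of them. The two requirements separate when $L$ is a small multiple of $K^{1/3}$.

\section{Conclusion}

On two-tier networks with random priorities and independent rankings, the linear latency of ComDML's scheduler can be reduced to $\min\{K^{1/3},\sqrt\Delta\}$ rounds, up to polylogarithmic factors. No pairing scheduler of comparable quality is faster by more than such factors in the worst case.

These bounds are asymptotic and concern only the pairing phase, not model aggregation or the convergence of training. The lower bound assumes that distant links are not known in advance, and the upper bound uses long messages. Without Assumption~\ref{as:rank}, our results leave the exponent of $K$ between $1/3$ and $1/2$. The polylogarithmic gap and the extension of the upper bound beyond two tiers also remain open.

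\section*{Appendix}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:greedy}]
Call the even positions \emph{cells} and index them by $\mathbb Z_L$. Listed from fastest to slowest, the helpers have i.i.d.\ uniform cells. Listed in processing order, the slow agents are i.i.d.\ uniform \emph{requests} $\{k,k+1\}$. Each request takes the first free helper in its two cells. We embed this process in an infinite one.

\emph{Step 1: a stationary system.} For $h\in\mathbb R^L$ let
\[
\pi(h)=\exp\Big(-\tfrac12\sum_{k\in\mathbb Z_L}|h_{k+1}-h_k|\Big).
\]
Draw $\eta$ with $\eta_0=0$ and density proportional to $\pi$ in the other coordinates. Cell $k$ has one helper with mark $\eta_k$. Its other helpers are marked by the points of an independent rate-one Poisson process on $(\eta_k,\infty)$. Independent uniform requests arrive, and each takes the free helper of smallest mark in its two cells.

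Let $h^t_k$ be the smallest free mark in cell $k$ after $t$ requests. Each request raises the lower of its two coordinates by a fresh exponential variable of mean one. Let $n_k(h)\in\{0,1,2\}$ count the neighbors of $k$ that are higher than $k$. Then coordinate $k$ is raised with probability $n_k(h)/L$.

Consider $h$ modulo the addition of a constant to all coordinates. On this quotient $\pi$ is integrable, and one step maps the density $\pi$ to
\[
\frac1L\sum_k\int_0^\infty n_k(h-se_k)\,\pi(h-se_k)\,e^{-s}\,ds,
\]
where $e_k$ is the $k$th unit vector. Since $\partial_k\log\pi=n_k-1$ almost everywhere, the integrand is $-\frac{d}{ds}[e^{-s}\pi(h-se_k)]$. Each integral therefore equals $\pi(h)$. So the law of $h^t$ on the quotient does not depend on $t$.

\emph{Step 2: the range.} Under this law, the $L$ differences $h_{k+1}-h_k$ are i.i.d.\ with density $e^{-|x|/2}/4$, conditioned to sum to zero. Let $f_\ell$ be the density of a sum of $\ell$ unconditioned differences. Fourier inversion gives
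\[
f_\ell(x)\le f_\ell(0)=\frac1{2\pi}\int_{\mathbb R}(1+4u^2)^{-\ell}du=\Theta(\ell^{-1/2}).
\]
Hence the law of $L/2$ consecutive differences has density at most $f_{L/2}(0)/f_L(0)=O(1)$ relative to the unconditioned law. Apply Kolmogorov's maximal inequality on each half of the ring, starting from cell $0$. For $R_t=\max_kh^t_k-\min_kh^t_k$ and an absolute constant $C_1$, this yields
\begin{equation}\label{eq:range}
\Prb(R_t\ge x)\le C_1L/x^2\qquad\text{for all } t\ge0,\ x>0.
\end{equation}

\emph{Step 3: from marks to indices.} Number the helpers by increasing mark $\xi_1<\xi_2<\cdots$. Let $n_0$ count the marks that are at most $\max_k\eta_k$. For $t>D$ put $\Omega_t=\{n_0\le t-D\}$, so that $\Prb(\Omega_t)\to1$. Given $\Omega_t$, the gaps after $\xi_{t-D}$ are i.i.d.\ exponential with rate $L$. The helpers with index above $t-D$ then have i.i.d.\ uniform cells.

Set $x=D/(2L)$ and $u=t+N$. Let $B$ be the event that
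\begin{align*}
R_t&<x, & \xi_t-\xi_{t-D}&\ge x,\\
R_u&<x, & \xi_{u+D+1}-\xi_{u+1}&\ge x.
\end{align*}
By Chebyshev's inequality, a sum of $D$ of these gaps is less than half its mean with probability at most $4/D$. With \eqref{eq:range}, we get
\begin{equation}\label{eq:bad}
\Prb(\Omega_t\setminus B)\le8C_1L^3/D^2+8/D.
\end{equation}

Exactly $t$ helpers are taken after $t$ requests, so $\max_kh_k^t>\xi_t$. On $B$ it follows that $\min_kh_k^t>\xi_{t-D}$. All helpers with index at most $t-D$ are thus taken by time $t$. Similarly $\min_kh_k^u\le\xi_{u+1}$, so on $B$ we have $\max_kh_k^u<\xi_{u+D+1}$. No helper with index above $u+D$ is thus taken by time $u$. Since $M\ge N+2D$, on $B$ the requests $t+1,\dots,u$ all take helpers with index in
\[
W=\{t-D+1,\dots,t-D+M\}.
\]

\emph{Step 4: the finite system.} Run the requests $t+1,\dots,u$ on the helpers in $W$ alone, all initially free. Given $\Omega_t$, this has the law of ComDML on the random ring.

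We claim that on $B$ every request is served, and that every helper in $W$ that is free in the infinite system is free in the finite one. Suppose the inclusion holds before a request, and let the infinite system give it $j\in W$. Then $j$ is available in the finite system, so the request takes some $j'\le j$ there. If $j'<j$, then $j'$ was already taken in the infinite system. The inclusion is preserved in either case.

The failure probability is therefore at most $\Prb(\Omega_t\setminus B)/\Prb(\Omega_t)$. Use \eqref{eq:bad} and let $t\to\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:local}]
The odd positions $1$ and $L+1$ cut the ring into two arcs, one of which is $I=\{2,\dots,L\}$. Let $Z$ be the set of positions within distance $r+1$ of a cut. Condition on all random bits, all speeds, the positions of all fast agents, and the identities and positions of the slow agents in $Z$. This determines the outputs of the agents at the two cuts.

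Let $N'$ count the slow agents outside $Z$. At most $2(r+2)\le L/2$ of the $L$ odd positions lie in $Z$. By Hoeffding's inequality, $N'\ge N/4$ except with probability $e^{-N/8}$. Rotation by $L$ preserves $Z$ and parity, and it exchanges the arcs. So, conditionally, each of these $N'$ agents lies in $I$ independently with probability $1/2$.

Let $X$ and $H$ count the slow and fast agents in $I$. Let $V$ count the agents at the cuts that name a helper in $I$. If the scheduler covers the slow agents, then exactly $X+V$ helpers in $I$ are used, and exactly $M-N$ helpers are unused overall. Hence
\[
0\le H-X-V\le M-N.
\]
Under our conditioning, $H$ and $V$ are fixed, and $X$ is a constant plus a $\mathrm{Binomial}(N',1/2)$ variable. Each of the $M-N+1$ admissible values has probability at most $1/\sqrt{N'}$. The claim follows.
\end{IEEEproof}

We now choose the parameters, ignoring $\Delta$ at first. Put
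\begin{align*}
D&=\lfloor\epsilon\sqrt K/10\rfloor, & N&=\lfloor K/2\rfloor-D,\\
L&=2\lfloor c_1\epsilon K^{1/3}\rfloor, & M&=K-N,
\end{align*}
where $c_1>0$ satisfies $800C_0c_1^3\le1/2$. Then $2D\le M-N\le2D+1$. As $K\to\infty$, the bound in Proposition~\ref{prop:greedy} is at most $\epsilon/2+o(1)$. The bound in Proposition~\ref{prop:local} tends to $0.4\sqrt2\,\epsilon<0.6\,\epsilon$. Every degree is stochastically dominated by $\mathrm{Binomial}(K,2/L)$. By a Chernoff bound, all degrees are at most $4K/L=O(K^{2/3}/\epsilon)$ with probability $1-o(1)$.

Given both $K$ and $\Delta$, apply this construction with
\[
K'=\min\{K,\lfloor c_2(\epsilon\Delta)^{3/2}\rfloor\}
\]
agents, and add $K-K'$ isolated fast agents. For a small absolute $c_2>0$, all degrees are at most $\Delta$ with probability $1-o(1)$. Condition on this event. It depends only on the positions, so the assumptions still hold, and all probabilities change by $o(1)$. For a suitable $c_\epsilon$ we have $L/4-2\ge c_\epsilon\min\{K^{1/3},\sqrt\Delta\}$. The training times were computed in Section~\ref{sec:ring}. This proves Theorem~\ref{thm:lower}.\hfill$\blacksquare$

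\subsection{Proof of Theorem~\ref{thm:upper}}

Fix the network. For part (a), also fix the rankings. By Assumptions~\ref{as:order} and~\ref{as:rank}, the order remains uniform.

\subsubsection{The displaced agent}

For a set $F$ of helpers, let $\tp_a(F)$ be the best neighbor of $a$ in $F$, or $\bot$ if there is none. A \emph{configuration} consists of a set $\mathcal A$ of $N$ slow agents, a slow agent $g\notin\mathcal A$, and a set $F_0$ of free helpers. Let $A_1,\dots,A_N$ be a uniformly random order of $\mathcal A$. The run without $g$ is
\[
Y_s=\tp_{A_s}(F_{s-1}),\qquad F_s=F_{s-1}\setminus\{Y_s\}.
\]
Define the \emph{displaced agent} by $G_0=g$ and
\[
G_s=\begin{cases}
A_s&\text{if }\tp_{G_{s-1}}(F_{s-1})=Y_s\ne\bot,\\
G_{s-1}&\text{otherwise.}
\end{cases}
\]
The next lemma is the familiar alternating-path property of greedy matching \cite{kvv}.

\begin{lm}\label{lm:path}
Suppose that $g$ chooses first, followed by $A_1,\dots,A_N$. Then the free set after $A_s$ is $F_s\setminus\{\tp_{G_s}(F_s)\}$, and $A_s$ receives $Y_s$ unless $G_s=A_s$.
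\end{lm}

\begin{IEEEproof}
The formula for the free set holds at $s=0$, just after $g$ has chosen. Assume it at $s-1$ and put $x=\tp_{G_{s-1}}(F_{s-1})$. If $x=\bot$ or $x\ne Y_s$, then $A_s$ receives $Y_s$ in both runs and $\tp_{G_s}(F_s)=x$. Otherwise, in the run with $g$, the agent $A_s=G_s$ chooses from $F_{s-1}\setminus\{x\}=F_s$.
\end{IEEEproof}

\subsubsection{What the taken helpers reveal}

Consider an observer who sees $Y_1,Y_2,\dots$ but not who made the choices. We show that, for this observer, the next agent is nearly independent of any short description of the past. We write $H$ for entropy and $I$ for mutual information. We use the variational inequality
\begin{equation}\label{eq:dv}
\E_P[f]\le\KL(P\|Q)+\log\E_Q[e^f].
\end{equation}

\begin{lm}\label{lm:post}
Condition on $Y_1,\dots,Y_{s-1}$, where $1\le s\le N$. Let $U=\{A_s,\dots,A_N\}$ and $n=N-s+1$.
\begin{itemize}
\item[(i)] If $a\ne b$, then $\Prb(a,b\in U)\le\Prb(a\in U)\Prb(b\in U)$.
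\item[(ii)] If $X$ is a function of $A_1,\dots,A_{s-1}$, then $I(X;A_s)\le H(X)/n$.
\end{itemize}
\end{lm}

\begin{IEEEproof}
For $t<s$ let $C_t=\{a\in\mathcal A:\tp_a(F_{t-1})=Y_t\}$. These sets are fixed by the conditioning. The possible values of $(A_1,\dots,A_{s-1})$ are exactly the sequences of distinct agents with $A_t\in C_t$, and they are equally likely. Hence $P(z)=\E\prod_{a\in U}z_a$ is a positive multiple of
\[
\prod_{t<s}\Big(\sum_{a\in C_t}\partial_a\Big)\prod_{a\in\mathcal A}z_a .
\]

A polynomial is \emph{stable} if it has no zero with all variables in the open upper half-plane. The monomial $\prod_az_a$ is stable. If $f$ is stable, then factoring it in $z_a$ shows that $\mathrm{Im}(\partial_af/f)\le0$ on that domain. By the open mapping theorem, $\sum_{a\in C_t}\partial_af/f$ vanishes either everywhere or nowhere. Since $P\ne0$, it follows that $P$ is stable.

A real multiaffine stable polynomial satisfies $P\,\partial_a\partial_bP\le\partial_aP\,\partial_bP$ at every real point \cite[Thm.~5.6]{branden}. At $z=\mathbf 1$ this is (i).

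Part (ii) is an instance of entropic independence \cite{anari}, and we include a proof. Let $v(a)=\Prb(A_s=a)=\Prb(a\in U)/n$. For positive $z$, the polynomial $t\mapsto P(t\mathbf 1+z)$ is monic of degree $n$. Its roots are real by stability, and they are negative because $P$ has nonnegative coefficients. Their negatives have product $P(z)$ and sum $n\sum_av(a)z_a$. The inequality of arithmetic and geometric means gives
\[
P(z)\le\Big(\sum_av(a)z_a\Big)^n,
\]
which extends to $z\ge0$ by continuity.

Fix a value $x$ of $X$. Let $v_x(a)=\Prb(A_s=a\mid X=x)$. This equals $\Prb(a\in U\mid X=x)/n$, because $A_s$ is uniform on $U$ given the whole past. Take $z_a=v_x(a)/v(a)$, with $z_a=0$ if $v(a)=0$. Then $P(z)\le1$, and \eqref{eq:dv} gives
\begin{align*}
n\,\KL(v_x\|v)&=\E\Big[\log\prod_{a\in U}z_a\Bigm|X=x\Big]\\
&\le\KL\big(\mathrm{law}(U\mid X=x)\,\|\,\mathrm{law}(U)\big).
\end{align*}
Averaging over $x$ yields $nI(X;A_s)\le I(X;U)\le H(X)$.
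\end{IEEEproof}

\subsubsection{Diffusive displacement}

Fix $\kappa\ge1$, and call a helper \emph{thin} if its degree is at most $\kappa$. For slow agents $a$ and $b$, let $d(a,b)$ be the least number of thin helpers on a path between them, or $K$ if there is no path. This is a pseudometric. Two neighbors of a helper are at $d$-distance at most $1$, and at $d$-distance $0$ if that helper is not thin.

\begin{lm}\label{lm:diff}
There is an absolute constant $C_2$ such that, in every configuration,
\[
\E\,d(G_0,G_N)\le C_2\sqrt\kappa\log^2K.
\]
\end{lm}

\begin{IEEEproof}
Each step moves the displaced agent by at most $1$ in $d$. We may therefore assume $N\ge2$ and ignore the last step. Let $\mathcal A^+=\mathcal A\cup\{g\}$ and $\theta=K^{-2}$. For $0\le s\le N-1$, let $\mu_s$ and $v_s$ be the laws of $G_s$ and $A_{s+1}$ given $Y_1,\dots,Y_s$. Our potential is
\[
\Phi_s=\sum_{c\in\mathcal A^+}\mu_s(c)\log\frac{\mu_s(c)}{v_s(c)+\theta}.
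\]
It is at most $2\log K$. By the log-sum inequality it is at least $-\log(1+K\theta)\ge-1$.

Fix $1\le s\le N-1$ and put $n=N-s+1\ge2$. In Steps 1--4 we condition on $Y_1,\dots,Y_{s-1}$. Write $G=G_{s-1}$, $G'=G_s$, $A=A_s$, $Y=Y_s$, $\mu=\mu_{s-1}$, and $v=v_{s-1}$. Since $Y$ is a function of $A$, Lemma~\ref{lm:post}(ii) gives
\begin{equation}\label{eq:J}
J:=I(G;A)=I(G;Y)+I(G;A\mid Y)\le\frac{\log K}{n}.
\end{equation}

The sets $S_y=\{a\in\mathcal A^+:\tp_a(F_{s-1})=y\}$ partition $\mathcal A^+$, and $\Prb(Y=y)=v(S_y)$. Sums over $y$ include only values of positive probability. For $y\ne\bot$, let $E_y$ be the event that $G$ and $A$ both lie in $S_y$, and let $q_y=\Prb(E_y)$. Put $q_\bot=0$. We have $G'=A$ on the events $E_y$, and $G'=G$ elsewhere.

When $q_y>0$, let $\alpha_y$ and $\beta_y$ be the laws of $G$ and $A$ given $E_y$. Let $\rho_y$ be the law on $S_y$ proportional to $v+\theta$. Define
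\[
\Gamma_s=\sum_yq_y\KL(\alpha_y\|\rho_y),\quad
\Gamma'_s=\sum_yq_y\KL(\beta_y\|\rho_y).
\]

\emph{Step 1: the newly displaced agent is close to $\rho_y$.} Let $\bar v_y$ be $v$ conditioned on $S_y$. The quantity $I(G;A\mid Y)$ is the average of $\KL(\mathrm{law}(A\mid G,Y)\|\bar v_Y)$. Keeping only the terms with $G\in S_Y$ and using convexity of $\KL$, we obtain
\[
\sum_yq_y\KL(\beta_y\|\bar v_y)\le I(G;A\mid Y).
\]
Also $\bar v_y/\rho_y\le1+\theta|S_y|/v(S_y)$ on $S_y$, and $q_y\le v(S_y)$. Replacing $\bar v_y$ by $\rho_y$ thus adds at most $\sum_y\theta|S_y|\le1/K$. Hence
\begin{equation}\label{eq:gp}
\Gamma'_s\le I(G;A\mid Y)+1/K.
\end{equation}

\emph{Step 2: the exchange lowers the potential.} For $X\in\{G,G'\}$ put
\[
\Psi(X)=-H(X\mid Y)-\E\log(v(X)+\theta).
\]
Then $\Psi(G)=\Phi_{s-1}+I(G;Y)$. Given $Y=y$, the laws of $G$ and $G'$ are equal if $q_y=0$. Otherwise they agree outside $S_y$ and give $S_y$ the same mass $q_y/v(S_y)$. Conditioned on $S_y$, they are $\alpha_y$ and $\beta_y$. The chain rule for relative entropy therefore gives $\Psi(G')-\Psi(G)=\Gamma'_s-\Gamma_s$. By \eqref{eq:J} and \eqref{eq:gp},
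\begin{equation}\label{eq:swap}
\Psi(G')\le\Phi_{s-1}-\Gamma_s+J+1/K.
\end{equation}

\emph{Step 3: updating the reference law costs little.} Let $v^y$ be the law of $A_{s+1}$ given $Y=y$, so that $v_s=v^Y$. Then
\begin{equation}\label{eq:xi}
\E\Phi_s=\Psi(G')+\E\log\frac{v(G')+\theta}{v^Y(G')+\theta}.
\end{equation}
For $a\ne c$, Lemma~\ref{lm:post}(i) gives
\[
\Prb(A=a,A_{s+1}=c)=\frac{\Prb(a,c\in U)}{n(n-1)}\le\frac{n\,v(a)v(c)}{n-1}.
\]
The left side is zero for $a=c$. Hence $v^y(c)\le\frac n{n-1}v(c)$. We also have $\sum_yv(S_y)v^y(c)=v(c)$, because $A_{s+1}$ and $A$ have the same law.

Put $\zeta(c,y)=(1-v^y(c)/v(c))_+$, with $\zeta(c,y)=0$ if $v(c)=0$. When $v(c)>0$, the variable $v^Y(c)/v(c)-1$ has mean zero and is at most $1/(n-1)$. Its positive and negative parts have equal means. So for every $c$,
\begin{equation}\label{eq:zeta}
\sum_yv(S_y)\,\zeta(c,y)\le\frac1{n-1}.
\end{equation}

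The variable $Z=\zeta(G',Y)\in[0,1]$ is a function of $(G,A)$. Under the product law $\mu\otimes v$, its mean is at most
\begin{align*}
&\sum_c\mu(c)\sum_yv(S_y)\zeta(c,y)\\
&\qquad+\sum_y\mu(S_y)\sum_{a\in S_y}\bar v_y(a)\,v(S_y)\zeta(a,y).
\end{align*}
Each of the two sums is at most $1/(n-1)$ by \eqref{eq:zeta}. The true law of $(G,A)$ has divergence $J$ from $\mu\otimes v$. By \eqref{eq:dv} and $e^Z\le1+2Z$,
\[
\E Z\le J+4/(n-1)\le J+8/n.
\]

For $b\in[0,1]$, the function $z\mapsto\log\frac{b+\theta}{(1-z)b+\theta}$ is convex on $[0,1]$ and vanishes at $0$. It is therefore at most $z\log(1+1/\theta)\le3z\log K$. So the last term of \eqref{eq:xi} is at most $3(J+8/n)\log K$. Combine this with \eqref{eq:J}, \eqref{eq:gp}, \eqref{eq:swap}, and $n\le K$ to get
\begin{equation}\label{eq:prod}
\Gamma_s+\Gamma'_s\le\Phi_{s-1}-\E\Phi_s+O\big((\log^2K)/n\big).
\end{equation}

\emph{Step 4: drift requires a loss of potential.} Let $\varphi=d(g,\cdot)$. This function is constant on $S_y$ if $y$ is a helper that is not thin. It varies by at most $1$ on $S_y$ if $y$ is thin. Given the whole past, $A$ is uniform on $n$ agents, and a thin helper has at most $\kappa$ neighbors. Hence $\sum_{y\text{ thin}}q_y\le\kappa/n$.

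By Pinsker's inequality and the triangle inequality, the total variation distance between $\alpha_y$ and $\beta_y$ is at most $(\KL(\alpha_y\|\rho_y)+\KL(\beta_y\|\rho_y))^{1/2}$. The Cauchy--Schwarz inequality now gives
\begin{align}
\E[\varphi(G')-\varphi(G)]
&=\sum_{y\text{ thin}}q_y\big(\E_{\beta_y}\varphi-\E_{\alpha_y}\varphi\big)\nonumber\\
&\le\sqrt{(\kappa/n)(\Gamma_s+\Gamma'_s)}.\label{eq:drift}
\end{align}

\emph{Step 5: summation.} Remove the conditioning and sum over $s$. The potential telescopes, and $\sum_s1/(N-s+1)\le\log K$. So \eqref{eq:prod} yields $\sum_s\E[\Gamma_s+\Gamma'_s]=O(\log^3K)$. Since $\varphi(G_0)=0$, inequality \eqref{eq:drift} and Cauchy--Schwarz give
\[
\E\,\varphi(G_{N-1})\le\sqrt{\kappa\log K\cdot O(\log^3K)}.
\]
This proves the lemma.
\end{IEEEproof}

\subsubsection{From the mean to the whole path}

Let $\lambda=\max\{1,C_2\sqrt\kappa\log^2K\}$. Let $T$ be the first step with $d(G_0,G_T)\ge4\lambda$, or $\infty$ if there is none. Given the full history up to a finite $T$, the remaining agents are in uniformly random order. Together with $G_T$ and $F_T$ they form a new configuration. Two applications of Lemma~\ref{lm:diff} and the triangle inequality give
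\begin{align*}
4\lambda\,\Prb(T\le N)&\le\E\,d(G_0,G_N)+\E[d(G_T,G_N);T\le N]\\
&\le2\lambda.
\end{align*}
Thus $\Prb(T\le N)\le1/2$. On this event $d(G_0,G_T)\le4\lambda+1\le5\lambda$. Restarting at each such time, we obtain for every integer $k\ge1$
\begin{equation}\label{eq:tail}
\Prb\Big(\max_sd(G_0,G_s)>5\lambda k\Big)\le2^{-k}.
\end{equation}

For slow agents $a$ and $b$ in the same component, we claim that
\begin{equation}\label{eq:hop}
\dist(a,b)\le2d(a,b)+4K/\kappa.
\end{equation}
Take a path from $a$ to $b$ with $d(a,b)$ thin helpers, and delete all other thin helpers from the network. Take a shortest path from $a$ to $b$ in what remains. Every slow agent is adjacent to at most two helpers on it, since otherwise there is a shortcut. The path therefore has at most $2K/\kappa$ helpers that are not thin. Its length is twice its number of helpers, which proves \eqref{eq:hop}. If $\kappa=\Delta$, all helpers are thin and $\dist(a,b)=2d(a,b)$.

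Use \eqref{eq:tail} with $k=\lceil3\log_2K\rceil$, and with either $\kappa=\lceil K^{2/3}/\log^2K\rceil$ or $\kappa=\Delta$. For $r$ as in part (a) and $C$ large enough, every configuration satisfies
\begin{equation}\label{eq:final}
\Prb\Big(\max_s\dist(G_0,G_s)>r\Big)\le K^{-3}.
\end{equation}

\subsubsection{Proof of part (a)}

Fix a slow agent $i$. Start with the slow agents within distance $r$ of $i$, and add the others one at a time in order of their identifiers. Each of the resulting sets is run in the true priority order. The first run is the one made by Algorithm~\ref{alg:local}, and the last is ComDML. If they give $i$ different outcomes, then adding some $g$ with $\dist(g,i)>r$ changes the outcome of $i$.

For one such addition, condition on the agents of the current set that precede $g$ and on their order. Their outcomes do not change. The later agents are in uniformly random order and form a configuration with $g$. By Lemma~\ref{lm:path}, the outcome of $i$ changes only if $G_s=i$ for some $s$. By \eqref{eq:final}, this has probability at most $K^{-3}$. A union bound over $i$ and $g$ proves (a).

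\subsubsection{Proof of part (b)}

Lemma~\ref{lm:path} and the insertion argument hold for every realization of the rankings and the order. Let $\ell=\lceil3\sqrt K\rceil$, and let $B_k$ be the set of slow agents at distance $2k$ from $i$. Consecutive displaced agents share a neighbor. So if $i$ gets a wrong outcome, some agents from $B_{\ell-1},\dots,B_0$ occur in this order in the priority list. By Assumption~\ref{as:order}, the probability of that is at most
\[
\frac{1}{\ell!}\prod_{k<\ell}|B_k|\le\Big(\frac{eK}{\ell^2}\Big)^{\ell}\le e^{-\ell}\le K^{-2}.
\]
A union bound over $i$ proves (b).\hfill$\blacksquare$

\end{document}
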